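# On conditional independence and algebraic universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a family of positive distributions on a finite product space given by polynomial equations with rational coefficients. After passing to an i.i.d. sample and appending the binary output of a fixed channel, the family becomes a union of connected components of a model given by conditional independence constraints alone. Hence the components of binary conditional independence models have exactly the topological types of the components of real algebraic sets, and every hierarchical log-linear model occurs in this way as a log-convex component. The margins of entire models are also characterized, among the families whose non-product members are bounded away from zero. For regular Gaussian distributions the margins are characterized without such a proviso, and the universality of components holds already for double Markovian models. This disproves the conjecture of Boege, Kahle, Kretschmer and Röttger that those models are connected.

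*Keywords:* conditional independence, log-convexity, algebraic statistical models, universality, hidden variables, semialgebraic sets, double Markovian models.

## 1. Main results

Random variables indexed by a finite set $N$ take values in fixed finite sets $X_i$, whose product over $I\subseteq N$ is written $X_I$. A couple $(ij|K)$, with distinct $i,j\in N$ and $K\subseteq N\setminus\{i,j\}$, stands for the *conditional independence* (CI) constraint that the variables $i$ and $j$ be independent given those in $K$. For a set $\mathcal L$ of couples, the *CI model* $\mathcal P^+_{\mathcal L}$ consists of all everywhere positive probability measures (pm's) on $X_N$ that obey these constraints. Only independences are prescribed, never dependences.

Matúš [11] proved that a CI model which is *log-convex*, that is, closed under the normalized geometric means $P^tQ^{1-t}$, is the Markov model of an undirected graph. He also pointed out how poorly the remaining CI models are understood. The first theorem shows that their components are as varied as the algebraic statistical models themselves.

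**Theorem 1.** *Let $\mathcal S$ be the family of positive pm's on a finite product space $X_V$ that solve finitely many polynomial equations with rational coefficients and degrees at most $k$, where $k\ge1$. There exist a finite set $W$, a positive Markov kernel $\kappa$ from $X_V^k$ to $\{\pm1\}^W$, and a set $\mathcal L$ of couples on the $k|V|+|W|$ variables, such that the pm's*
$$\iota Q\,(x^1,\dots,x^k,y)=Q(x^1)\cdots Q(x^k)\,\kappa(y\,|\,x^1,\dots,x^k),\qquad Q\in\mathcal S, \tag{1}$$
*form an open and closed subset of $\mathcal P^+_{\mathcal L}$.*

The kernel does not depend on $Q$. Thus an observation from $\iota Q$ is statistically equivalent to a sample of size $k$ from $Q$, and no nuisance parameter is introduced. The embedding $\iota$ is polynomial and is inverted by marginalization. It multiplies the information divergence by $k$ and commutes with normalized geometric means.

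**Corollary 1.** *A topological space is homeomorphic to a connected component of a CI model on binary variables if and only if it is homeomorphic to a connected component of a real algebraic set. In particular, every closed connected smooth manifold occurs.*

**Corollary 2.** *Let $\mathcal S$ be a full exponential family on $X_V$ with integer-valued statistics and a positive rational reference measure, for example a hierarchical log-linear model. Then, for suitable $k$ and $\kappa$, the family $\iota\mathcal S$ is a log-convex connected component of a CI model.*

So the theorem of Matúš has no counterpart for components.

The second theorem concerns entire models. For $V\subseteq N$, the *margin* of $\mathcal P^+_{\mathcal L}$ is the family of the marginals of its members on $X_V$. A *relabeling* permutes the states of each variable separately. *Semialgebraic* always means semialgebraic with rational coefficients.

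**Theorem 2.** *Let $\mathcal T$ be a family of positive pm's on $X_V$. Assume that, for some $\delta>0$, each member that is not a product measure has all its probabilities at least $\delta$. Then $\mathcal T$ is the margin of a CI model if and only if it is semialgebraic, is invariant under relabelings and contains all positive product pm's. If the variables in $V$ are binary, the hidden ones can be taken binary.*

Section 2 collects the tools. Section 3 constructs a pm that is an isolated point of a CI model, and Section 4 derives Theorem 1 and its corollaries from it. Theorem 2 is proved in Section 5. Earlier work and the hypotheses are discussed in Section 6. Section 7 contains the Gaussian counterparts, stated as Theorem 3.

## 2. Bits, networks and frames

A statement $I\perp J\mid K$ about disjoint groups of variables is equivalent to a finite list of couples [10, Lemma 3]. The same holds for the mutual conditional independence of several groups. Such statements are used freely, and variables that occur in the condition are understood to be removed from $I$ and $J$.

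A *bit* is a nonconstant variable with values $\pm1$. It is *fair* if its mean is zero. For a bit $a$, let $\hat a$ be its standardization and put $\gamma_a=\mathsf E\hat a^3$. Then $\hat a^2=1+\gamma_a\hat a$, and $\gamma_a=0$ exactly when $a$ is fair. Two bits are independent if and only if their correlation $\varrho_{ab}=\mathsf E\hat a\hat b$ vanishes.

**Lemma 1.** *Three bits satisfy $a\perp b\mid c$ if and only if*
$$\varrho_{ab}=\varrho_{ac}\varrho_{cb}\qquad\text{and}\qquad \mathsf E\hat a\hat b\hat c=\varrho_{ac}\varrho_{cb}\,\gamma_c .$$

*Proof.* Compare $\mathsf E[\hat a\hat b|c]=\varrho_{ab}+\hat c\,\mathsf E\hat a\hat b\hat c$ with $\mathsf E[\hat a|c]\,\mathsf E[\hat b|c]=\varrho_{ac}\varrho_{cb}(1+\gamma_c\hat c)$. $\square$

A *network* consists of independent bits $w=(w_1,\dots,w_m)$, called *sources*, and of further bits, called *sinks*, that are mutually independent given $w$. For a set $L$ of indices, $w_L$ is the tuple of the corresponding sources, $w^L$ is their product, and $\hat w^L=\prod_{i\in L}\hat w_i$. The functions $\hat w^L$ form an orthonormal basis of the functions of $w$. For fair sources they span the interaction spaces used in [11].

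The *profile* of a sink $y$ is $F_y=\mathsf E[\hat y|w]$. The sink is a *probe* of a nonempty set $L$ if $y\perp w\mid w_L$ and $y\perp w_{L\setminus\{i\}}$ for all $i\in L$. Being a network and being a probe are thus CI constraints.

**Lemma 2.** *For distinct sinks, $\mathsf E\prod\hat y=\mathsf E\prod F_y$. In particular, two sinks are independent if and only if their profiles are orthogonal. The coefficient of $\hat w_i$ in $F_y$ is $\varrho_{yw_i}$. A sink is a probe of $L$ if and only if its profile is a multiple of $\hat w^L$.*

*Proof.* The first three assertions follow by conditioning on $w$. The conditional law of a bit is determined by its conditional mean. Hence $y\perp w\mid w_L$ says that $F_y$ involves only the functions $\hat w^M$ with $M\subseteq L$. The constraint $y\perp w_{L\setminus\{i\}}$ says that it involves none with $M\subseteq L\setminus\{i\}$. $\square$

Call a vector *short* if it has exactly three nonzero entries, each equal to $\pm1$. A *frame* is a finite set $D$ of nonzero vectors in $\mathbb Z^m$, $m\ge5$, with two properties. It contains all short vectors. Its other elements can be ordered so that the orthogonal complement of each is spanned by some coordinate vectors, short vectors and earlier elements.

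**Lemma 3.** *Let $D$ be a frame. Suppose that $f_d\in\mathbb R^m$ has the same support as $d$ for each $d\in D$, and that $f_d$ is orthogonal to $f_{d'}$ whenever $d$ is orthogonal to $d'$. Then $f_d=t_d\,Sd$ for some nonzero numbers $t_d$ and one diagonal matrix $S$ with diagonal entries $\pm1$.*

*Proof.* Fix $i\ne j$. For a short $d$ whose support contains $i$ and $j$, put $r_d=f_{d,i}/f_{d,j}$. If $d_id_j=1$ and $d'_id'_j=-1$, and the third indices of $d$ and $d'$ differ, then orthogonality gives $r_dr_{d'}=-1$. As $m\ge5$, any two vectors of the first kind have a common partner of the second kind. Therefore $r_d$ has a single value $a_{ij}$ when $d_id_j=1$, and the value $-1/a_{ij}$ when $d_id_j=-1$.

The vectors with entries $(1,1,1)$ and $(1,1,-1)$ at $i,j,l$ yield $a_{ij}a_{jl}=a_{il}$ and $a_{ij}a_{il}=a_{jl}$. Hence $a_{ij}^2=1$, and $a_{ij}=s_is_j$ for some signs $s_i$. With $S=\operatorname{diag}(s_i)$, this is the assertion for short vectors.

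For each further element $d$, taken in order, $Sf_d$ is orthogonal to a spanning set of $d^\perp$. So it is a multiple of $d$. $\square$

The last tool makes polynomial equations linear.

**Lemma 4.** *Let finitely many polynomial equations for a pm on a finite set $X$ be given, with rational coefficients and degrees at most $k$. There is a finite set $\Phi$ of integer-valued functions on $X^k$ with the following property. Independent $X$-valued variables $\xi^1,\dots,\xi^k$ satisfy $\mathsf Ef(\xi^1,\dots,\xi^k)=0$ for all $f\in\Phi$ if and only if they have a common law and this law solves the equations.*

*Proof.* Use $\sum_xQ(x)=1$ to make each polynomial homogeneous of degree $k$, and clear denominators. It then reads $\sum f(x^1,\dots,x^k)\,Q(x^1)\cdots Q(x^k)$ with $f$ integer-valued. Take these functions $f$ together with all differences $\mathbf 1[x^1=a]-\mathbf 1[x^l=a]$. $\square$

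## 3. An isolated probability measure

**Lemma 5.** *There are a positive pm $P_0$ on finitely many bits and a set $\mathcal L_0$ of couples such that $P_0$ is an isolated point of $\mathcal P^+_{\mathcal L_0}$. Under $P_0$ all bits are fair, and two of them, $u$ and $v$, have correlation $2^{-1/2}$.*

*Proof.* Vectors are padded with zeros to length 8. Let $D$ consist of all signed permutations of
$$(0,1,0),\qquad(1,1,1),\qquad(2,1,1),\qquad(2,1,2). \tag{2}$$
This is a frame. Indeed, along with the last five coordinate vectors, the complement of $(2,1,1)$ is spanned by $(1,-1,-1)$ and $(0,1,-1,1)$, and that of $(2,1,2)$ by $(1,0,-1,1)$ and $(1,-2,0,1)$.

To each vector $d$ in (2) assign the companions $d'=(2,2,0,1)$ and $d''=(0,1,2,-1)$. Both belong to $D$, and $\langle d',d''\rangle=1$. The number
$$q_d=\langle d',d\rangle\langle d,d''\rangle$$
equals $2,12,18,30$ respectively. In each case it exceeds the square of $\sum_i|d_i|$. The other elements of $D$ receive their companions and numbers $q_d$ through a signed permutation.

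Take four fair sources. For $i\le4$, let $\mathcal B_i$ be the family of the eight subsets of $\{1,2,3,4\}$ that contain $i$, and use it to index the coordinates of $\mathbb R^8$. For each $i$ and each $d\in D$ take a sink $y_{i,d}$ with
$$\mathsf E[y_{i,d}|w]=q_d^{-1/2}\sum_{L\in\mathcal B_i}d_L\,w^L. \tag{3}$$
The right-hand side lies in $(-1,1)$. So the law $P_0$ of this network is positive, and all its bits are fair. Let $u=w_1$, and let $v$ be the sink with conditional mean $2^{-1/2}w_1$. Let $\mathcal L_0$ be the set of all couples that hold under $P_0$.

A product of three functions $w^L$ with $L\in\mathcal B_i$ contains $w_i$ to the third power, so its mean is zero. Hence the product of three distinct sinks with the same index $i$ has mean zero. By Lemmas 1 and 2 and the choice of $q_d$, the pm $P_0$ satisfies
$$y_{i,d'}\perp y_{i,d''}\mid y_{i,d}. \tag{4}$$

Now let $P\in\mathcal P^+_{\mathcal L_0}$ be close to $P_0$. It is again the law of a network, with profiles close to (3). Four steps show that $P=P_0$.

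*The directions of the profiles are fixed.* The sinks that correspond to coordinate vectors remain probes and have nonzero profiles. Every nonempty $L$ has such a probe. The independences from these probes force the profile of $y_{i,d}$ to be $\sum_{L\in\mathcal B_i}f_{d,L}\hat w^L$, where $f_d$ has the support of $d$. Orthogonal vectors $d$ correspond to independent sinks, so Lemma 3 applies for each $i$. Closeness to $P_0$ gives $S=\pm I$. Thus $f_d=t_dd$ with $t_d>0$.

*Their lengths are fixed.* By (4) and Lemma 1, $t_{d'}t_{d''}=t_{d'}t_{d''}\,t_d^2\,q_d$. Hence $t_d=q_d^{-1/2}$.

*The sources are fair.* Let $i,j,l$ be distinct. Probes of $\{i,j\}$, $\{i,l\}$ and $\{i,j,l\}$ are mutually independent under $P_0$, hence also under $P$. Lemma 2 gives
$$0=\mathsf E\,\hat w_i^3\hat w_j^2\hat w_l^2=\gamma_{w_i}.$$

*The sinks are fair.* Now $\hat w^L=w^L$, so the product of the three standardized sinks in (4) has mean zero under $P$ as well. The correlations of $y_{i,d}$ with the other two are nonzero. The second equation of Lemma 1 therefore shows that $y_{i,d}$ is fair.

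Thus $P$ is the law of a network with fair sources that satisfies (3), and $P=P_0$. $\square$

## 4. Components

Let $P_0^-$ arise from $P_0$ by changing the sign of $u$, and put $P_0^+=P_0$. Relabelings preserve CI constraints, so both pm's are isolated in $\mathcal P^+_{\mathcal L_0}$. Consequently, a kernel whose conditional laws are chosen from these two cannot be deformed while $\mathcal L_0$ holds conditionally. Yet the choice between them may be an arbitrary function of the input.

*Proof of Theorem 1.* Let $\xi=(\xi^1,\dots,\xi^k)$ range over $X_V^k$, and take $\Phi$ from Lemma 4. Choose $m\ge1$ with $|f|\le2^{m-1}$ for all $f\in\Phi$. For each $f\in\Phi$ fix a function $\varepsilon_f\colon X_V^k\times\{\pm1\}^m\to\{\pm1\}$ such that $\varepsilon_f(x,r)=1$ for exactly $2^{m-1}+f(x)$ values of $r$. Its average over $r$ is $2^{1-m}f(x)$.

The set $W$ consists of copies of the variables of Lemma 5, arranged in a sequence. First come $Y_1,\dots,Y_m$, and then $Y_f$, $f\in\Phi$. Let $r$ be the tuple of the copies of $u$ in $Y_1,\dots,Y_m$, and let $u_f,v_f$ be the copies of $u,v$ in $Y_f$.

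The kernel $\kappa$ is defined by the law of each copy given $\xi$ and the preceding copies. This law is $P_0$ for $Y_1,\dots,Y_m$. For $Y_f$ it is $P_0^+$ or $P_0^-$, according to the sign $\varepsilon_f(\xi,r)$. Let $\mathcal L$ express that

(a) $\xi^1,\dots,\xi^k$ are independent;

(b) each copy satisfies $\mathcal L_0$ conditionally on $\xi$ and the preceding copies;

(c) $u_f\perp v_f$ for all $f\in\Phi$.

Let $\mathcal E$ be the set of those $P\in\mathcal P^+_{\mathcal L}$ under which the conditional law of the variables in $W$ given $\xi$ is $\kappa$. Conditional laws depend continuously on a positive pm, so $\mathcal E$ is closed in $\mathcal P^+_{\mathcal L}$. By (b), each of the finitely many conditional laws of a copy lies in $\mathcal P^+_{\mathcal L_0}$. On $\mathcal E$ they are isolated points of that set. Hence $\mathcal E$ is also open in $\mathcal P^+_{\mathcal L}$.

A positive pm with the kernel $\kappa$ always satisfies (b). Under it, $r$ is uniform and independent of $\xi$, the bits $u_f$ and $v_f$ are fair, and
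$$\mathsf E\,u_fv_f=2^{-1/2}\,2^{1-m}\,\mathsf Ef(\xi).$$
By Lemma 4, conditions (a) and (c) hold exactly when $\xi$ is an i.i.d. sample from a member of $\mathcal S$. Therefore $\mathcal E=\iota\mathcal S$. $\square$

*Proof of Corollary 1.* Every real algebraic set is homeomorphic to one defined over the real algebraic numbers [15]. The coefficients of the latter are rational polynomials in a single algebraic number $\alpha$. Replace $\alpha$ by a new coordinate that is required to be a root of the minimal polynomial of $\alpha$. The set then becomes an open and closed part of a real algebraic set $Z\subseteq\mathbb R^n$ defined over $\mathbb Q$.

Let $t_1,\dots,t_n\in(-1,1)$ be the means of $n$ independent bits. Substitute $t_i/(1-t_i^2)$ for the coordinates and clear denominators. This identifies $Z$ homeomorphically with a family $\mathcal S$ as in Theorem 1, and all variables of the resulting CI model are binary.

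Conversely, adjoin to the equations of $\mathcal P^+_{\mathcal L}$ the equation $s\prod_xP(x)=1$ in a new unknown $s$. The model is homeomorphic to an open and closed part of the resulting real algebraic set. The assertion on manifolds follows from Nash's theorem [14] that each of them is a component of a real algebraic set. $\square$

*Proof of Corollary 2.* Let $R$ be the reference measure. A positive pm $Q$ belongs to $\mathcal S$ if and only if $\ln(Q/R)$ is orthogonal to certain finitely many integer vectors. These conditions are binomial equations with rational coefficients, so Theorem 1 applies. The family $\mathcal S$ is connected and log-convex, and by (1) so is $\iota\mathcal S$. $\square$

## 5. Margins

Theorem 2 requires control of all members of a model. This is first achieved when certain pairs of bits, called *flags*, are assumed dependent. The assumption is then removed.

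Every semialgebraic set in $\mathbb R^n$ is the projection of the solution set in $\mathbb R^n\times(-1,1)^e$ of polynomial equations with integer coefficients, for some $e$. To see this, replace each inequality $g>0$ by $z^2g=1$ with a new unknown $z$. Express intersections by sums of squares and unions by products, and substitute $z=t/(1-t^2)$. Such a system of equations is called a *presentation* of the set.

**Lemma 6.** *Let $\mathcal S$ be a semialgebraic family of positive pm's on $X_V$, invariant under relabelings. There is a CI model on a superset of $V$, together with finitely many flags, each carrying a number in $(-1,1)\setminus\{0\}$, such that*

(i) *a member of the model under which every flag is dependent has its marginal in $\mathcal S$;*

(ii) *each $Q\in\mathcal S$ is the marginal of a member under which every flag is a pair of fair bits, is independent of the variables in $V$, and has its number as correlation.*

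*Each new variable is a bit or has the state space of a variable in $V$.*

*Proof.* Fix a presentation of $\mathcal S$ with parameters $t_1,\dots,t_e$. Add $e$ pairs of bits to $V$ and call the enlarged state space $X$. Consider the following polynomial equations for a pm on $X$. The added bits have mean zero, and the marginal on $X_V$ solves the presentation when $t_j$ is the mean of the product of the $j$-th pair. Each $Q\in\mathcal S$ extends to a positive solution, with independent pairs.

Apply Lemma 4 to these equations. Put $A=X^k$ and $\xi=(\xi^1,\dots,\xi^k)$, and identify $V$ with its copy in $\xi^1$. The individual variables in $\xi$ are written $\xi_i$.

Let $\Psi$ consist of $\Phi$, the constant function $1$ and all indicators $\mathbf 1[x_i=a]$ on $A$. Let the integer $M\ge2$ bound their absolute values. Regard $f\in\Psi$ as a vector indexed by $A$, and append the entries $0,1,1,2,\dots,M$ to obtain $\bar f\in\mathbb Z^m$. The appended entries are determined up to a common factor by the zero entry and the relations $1=1+0$, $2=1+1$, $3=2+1,\dots$. Every other entry is zero, or is plus or minus an appended entry plus the zero entry. Each of these relations is an orthogonality to a coordinate vector or a short vector. So the vectors $\bar f$ and the short vectors form a frame $D$.

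*The intended members.* Let $\xi$ be an i.i.d. sample from a positive solution. Independently of $\xi$, take a network with $m$ fair sources and the following sinks:

- for $d\in D$, a sink $y_d$ with conditional mean $\tau\sum_a d_aw_a$, where $\tau>0$ is a small constant;
- for each $L$ with $|L|\ge2$, two probes with conditional mean $w^L/2$.

Finally, take a bit $y$ whose mean given all these variables is $w_\xi/2$. It is a noisy copy of the source selected by $\xi\in A$.

Given $\xi=x$, the bits $y$ and $y_{\bar f}$ are fair and have correlation $\tau f(x)/2$. Hence the following constraints hold, and they are taken to define the model.

(a) The blocks $\xi^1,\dots,\xi^k$ are independent.

(b) The sources and sinks form a network that is independent of $\xi$ and has the above probes. Every pair of its bits that is independent above is independent.

(c) The bit $y$ is independent of the sinks given $(\xi,w)$.

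(d) $y\perp w_a\mid\xi$ for $a\notin A$, and $w_a\perp w_b\mid y,\xi$ for distinct $a,b\in A$.

(e) $(y,y_{\bar1})\perp\xi$, and $(y,y_{\bar f})\perp\xi\mid\xi_i$ for $f=\mathbf 1[x_i=a]$.

(f) $y\perp y_{\bar f}$ for $f\in\Phi$.

The flags are the pairs $(y_d,w_a)$ with $d_a\ne0$, the pairs of probes of the same set, and $(y,y_{\bar1})$. Their correlations are nonzero and do not depend on $Q$. This proves (ii).

*An arbitrary member with dependent flags.* The probes have nonzero profiles. So the profile of $y_d$ is a linear combination of the $\hat w_a$, and its coefficient vector has the support of $d$. By Lemma 3, after relabeling some sources, this profile is $t_d\sum_ad_a\hat w_a$ with $t_d\neq0$.

Put $g_a(x)=\mathsf E[y\hat w_a|\xi=x]$, which is a conditional covariance. By (b) and (c),
$$\mathsf E[y\hat y_d|\xi=x]=t_d\sum_ad_a\,g_a(x).$$
By (d) and Lemma 1, $g_a(x)=0$ for $a\notin A$, and $g_a(x)g_b(x)=0$ for $a\ne b$. By the first part of (e), $\sum_ag_a(x)$ is a constant $c$. The last flag gives $c\ne0$. Hence $g_a(x)$ is nonzero for exactly one element $a=\lambda(x)$ of $A$, and
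$$\mathsf E[y\hat y_{\bar f}|\xi=x]=c\,t_{\bar f}\,f(\lambda(x)),\qquad f\in\Psi. \tag{5}$$

By (5) and the second part of (e), the $i$-th coordinate of $\lambda(x)$ is a function $\lambda_i(x_i)$ of $x_i$ alone. So the $k$ blocks of $\lambda(\xi)$ are independent. By (5), (f) and Lemma 4, the law of the first block solves the equations.

The added bits of that block have mean zero, so the corresponding maps $\lambda_i$ are bijections. The positivity of the law of $\xi$ then gives $|t_j|<1$ for all parameters. Hence the law of $(\lambda_i(\xi_i))_{i\in V}$ lies in $\mathcal S$. In particular it is positive, so the maps $\lambda_i$, $i\in V$, are bijections too. The invariance of $\mathcal S$ gives (i). $\square$

**Lemma 7.** *Let $\delta>0$, and let finitely many flags outside $V$ be given, with numbers $\varrho\in(-1,1)\setminus\{0\}$. There are further bits and CI constraints such that*

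(i) *if a positive pm satisfies the constraints and some flag is independent, then the variables $\xi_i$, $i\in V$, are mutually independent;*

(ii) *a positive pm extends to a positive solution of the constraints whenever its marginal on $X_V$ is everywhere at least $\delta$ and its flags are as in Lemma 6(ii).*

*Proof.* Choose disjoint nonempty finite sets $B_i$ and surjections $\{\pm1\}^{B_i}\to X_i$, $i\in V$. Let $B$ be the union of the $B_i$. Put $\delta'=2^{-|B|}\delta$ and $C=(2/\delta')^{1/2}$, where $\delta\le1$ may be assumed. Choose $\theta\in(0,1)$ such that
$$(1-|\varrho|)(1-\theta C^2)>7\theta C \tag{6}$$
for all flags, and put $\sigma=\theta^4\min|\varrho|$. An odd integer $T$ is chosen below.

Introduce bits $s_j$ and $q_{jl}$ for $j\in B$ and $l\le T$. Require that the $q_{jl}$ be mutually independent given $s$, and that $q_{jl}\perp s\mid s_j$. Require that the $\xi_i$ be mutually independent given $q$, and that $\xi_i$ be independent of $q$ given the bits $q_{jl}$ with $j\in B_i$.

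For each flag $(u,v)$ and each pair $(a,b)=(s_j,q_{jl})$, introduce two more bits $p,p'$ and require
$$p\perp v\mid u,\qquad p\perp p'\mid v,\qquad a\perp p'\mid p,\qquad a\perp b\mid p'. \tag{7}$$

By Lemma 1, (7) makes $\varrho_{ab}$ a multiple of $\varrho_{uv}$. If one flag is independent, then every $q_{jl}$ is therefore independent of $s$. So the $q_{jl}$ are mutually independent, and hence so are the $\xi_i$. This proves (i).

For (ii), consider the following channel on $\{\pm1\}^B$. Given the input $s$, draw the $q_{jl}$ independently with means $\sigma s_j$. For each $j$, output the majority of the $q_{jl}$, with its sign changed independently with probability $1/T$. As $T\to\infty$ this channel tends to the identity. Fix $T$ so large that every pm bounded below by $\delta'$ is the image of a pm bounded below by $\delta'/2$.

Lift the marginal on $X_V$ to $\{\pm1\}^B$, uniformly on the fibres of the surjections. Let $s$ have the preimage of this lift as its law, and apply the surjections to the output. This gives a positive joint law of $(s,q,\xi_V)$ with the required marginal and independences. Attach $(s,q)$ to the given pm through its conditional law given $\xi_V$. Then $(s,q)$ is independent of each flag.

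For $(a,b)=(s_j,q_{jl})$ one has $|\hat a|,|\hat b|\le C$ and $|\varrho_{ab}|\le\sigma$. For a flag $(u,v)$ with number $\varrho$, put $\theta'=\varrho_{ab}/(\theta^3\varrho)$, so that $|\theta'|\le\theta$. With respect to the product of the marginal laws of $a,b,u,v$ and of two fair bits $p,p'$, consider the density
$$(1+\varrho uv)(1+\varrho_{ab}\hat a\hat b)+\theta(pu+vp'+\hat ap)+\theta\varrho\,pv+\theta^2\varrho\,pp'+\theta^3\varrho\,\hat ap'+\theta'p'\hat b .$$
It is positive by (6), and it has the given marginal on $(a,b,u,v)$. The conditioning bits in (7) are fair, and the density contains no product of exactly three standardized bits. So (7) holds by Lemma 1. Attach each pair $(p,p')$ through its conditional law given $(a,b,u,v)$. $\square$

*Proof of Theorem 2.* A CI model is semialgebraic, is invariant under relabelings and contains all positive product pm's. Its margins inherit these properties, the first by the Tarski–Seidenberg theorem [1].

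Conversely, let $\mathcal S$ be the set of non-product members of $\mathcal T$. Take the model of Lemma 6 and add the bits and constraints of Lemma 7. By the two assertions (ii), the margin contains $\mathcal S$, and it contains the product pm's in any case. By the two assertions (i), each of its members lies in $\mathcal S$ or is a product pm. So the margin is $\mathcal T$. $\square$

## 6. Discussion and remarks

**6.1. Earlier work.** Universality theorems of this kind go back to Mnëv [12], who built on von Staudt's encoding of arithmetic by incidences. The closest predecessor of the present results is the work of Boege [2]. He transferred von Staudt's constructions to Gaussian conditional independence and obtained universality results for algebraic degree, computational complexity and homotopy type. The models there are specified by independences together with dependences or sign conditions. Here nothing but independences is prescribed, so the degenerate solutions cannot be discarded. They are separated off in Theorem 1, and they are made to yield only product marginals in Theorem 2.

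For discrete variables with unrestricted state spaces, Li [9] and Kühne and Yashfe [8] encoded groups by CI constraints and proved the implication problem undecidable. Their encodings use functional dependences, which positivity excludes. The geometry of small Gaussian CI models was examined in [6]. Algebraic statistical models in general are the subject of [5].

Several ingredients are classical. Lemma 4 is the Veronese device that reduces arbitrary equations to linear and quadratic ones [13]. Finite configurations of directions tied by orthogonality are familiar from [7]. Composition with a fixed kernel that retains its input is a congruent embedding in the sense of Chentsov [4].

**6.2. The sample in Theorem 1.** In general one cannot take $k=1$. In that case $\iota$ is linear, so the CI constraints become homogeneous quadratic equations in $Q$. The model without three-factor interaction on three bits is Zariski dense in an irreducible quartic hypersurface, so no nonzero homogeneous quadric vanishes on it. All positive $Q$ would then have $\iota Q\in\mathcal P^+_{\mathcal L}$, and $\iota\mathcal S$ would not be open.

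**6.3. Scope.** The argument of [11] takes place at the uniform pm, which belongs to every CI model. The components in Theorem 1 do not contain it, and the theorem says nothing about the other components. All state spaces are fixed throughout, and the proofs use that the auxiliary bits have exactly two states.

The bound $\delta$ in Theorem 2 enters only through Lemma 7. Whether it can be dropped is left open. It is not needed in the Gaussian case.

## 7. Gaussian probability measures

Whether a regular Gaussian pm satisfies a CI constraint depends only on its correlation matrix. Let $\mathcal G_{\mathcal L}$ be the set of positive definite correlation matrices that satisfy $\mathcal L$. Marginalization means taking a principal submatrix. The role of relabelings is played by the *sign changes* $R\mapsto SRS$, where $S$ is diagonal with entries $\pm1$.

The model is *double Markovian* if every couple $(ij|K)\in\mathcal L$ has $K=\emptyset$ or $K=N\setminus\{i,j\}$. It then prescribes zeros in the matrix and zeros in its inverse. So it is a log-convex model cut by marginal independences. It was conjectured in [3, Conjecture 4.5] that all double Markovian models $\mathcal G_{\mathcal L}$ are connected.

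**Theorem 3.** *Let $\mathcal S$ be a set of positive definite correlation matrices of order $n$.*

(a) *If $\mathcal S$ is the set of all such matrices that solve finitely many polynomial equations with rational coefficients, then some double Markovian model has an open and closed subset that is mapped homeomorphically onto $\mathcal S$ by marginalization.*

(b) *The set $\mathcal S$ is the margin of some model $\mathcal G_{\mathcal L}$, not necessarily double Markovian, if and only if it is semialgebraic, is invariant under sign changes and contains the identity matrix.*

Taking for $\mathcal S$ a set of two rational matrices in (a) disproves the conjecture.

By adjoining uncorrelated variables it can be assumed that $n\ge3$. A *program* is a finite system of conditions on positive definite correlation matrices $R^1,\dots,R^m$ of order $n$, each of one of the forms
$$R^\alpha_{ij}=0,\qquad R^\alpha_{ij}+R^\beta_{ij}=R^\gamma_{ij},\qquad\big((R^\alpha)^{-1}\big)_{ij}=0, \tag{8}$$
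where $i\ne j$ and $\alpha,\beta,\gamma$ are distinct. A program is invariant under a sign change applied to all its matrices simultaneously.

**Lemma 8.** *Let polynomial equations with integer coefficients be given for a positive definite correlation matrix $R$ and parameters $t\in(-1,1)^e$. There is a program with a distinguished entry $h_{ij}$ at each off-diagonal position $ij$, such that the following hold. Its solutions with all $h_{ij}=\frac12$ correspond homeomorphically to the solutions $(R,t)$ of the equations, with $R^1=R$. Every solution with all $h_{ij}\ne0$ becomes one of these after a simultaneous sign change.*

*Proof.* Force one matrix to be the identity. The second condition in (8) then allows entries to be copied, added and subtracted, as long as they stay at the same position.

A number in $(-1,1)$ is stored in a matrix whose other off-diagonal entries are forced to vanish. If three positions $ij,jl,il$ are left free, the third condition in (8) at $il$ reads $R^\alpha_{il}=R^\alpha_{ij}R^\alpha_{jl}$. Such a matrix is positive definite for any two factors in $(-1,1)$. So entries at adjacent positions can be multiplied.

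Store numbers $h_{ij}=h_{ji}$, and require $h_{il}=h_{ij}h_{jl}+h_{ij}h_{jl}$ for all distinct $i,j,l$. The solutions without zeros are exactly $h_{ij}=s_is_j/2$ with signs $s_i$. A simultaneous sign change makes them all $\frac12$.

Store the parameters $t$ in further matrices. Multiplication by the entries $h_{ij}=\frac12$ moves a number to any position, while dividing it by a power of two that can be made arbitrarily large. Hence each monomial in $(R,t)$, divided by a sufficiently large power of two, can be computed at position 12. For each given polynomial $p$, repeated additions and subtractions then compute $2^{-s}p$. For large $s$ all partial sums stay in $(-1,1)$. Require the results to vanish. Every entry of every matrix is then a polynomial in $(R,t)$. $\square$

**Lemma 9.** *Under the hypothesis of Lemma 8, suppose that the equations have a solution. There are a double Markovian model $\mathcal G_{\mathcal L}$, a subset $\mathcal E$ of it, and a connected graph on its variables, whose edges are called flags, such that*

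(i) *$\mathcal E$ corresponds homeomorphically to the solutions $(R,t)$, with $R$ as the marginal;*

(ii) *each flag has a constant nonzero correlation on $\mathcal E$;*

(iii) *every member of $\mathcal G_{\mathcal L}$ whose flags all have nonzero correlation is a sign change of a member of $\mathcal E$.*

*Proof.* Take the program of Lemma 8, padded with identity matrices so that $m\ge6$. To the short vector $d=(1,1,1,0,\dots,0)$ assign
$$d^*=(1,2,-4,1,2,0,\dots,0).$$
The other short vectors receive their $d^*$ through a signed permutation.

For a solution of the program with all $h_{ij}=\frac12$, let $(x^\alpha_1,\dots,x^\alpha_n)$, $\alpha\le m$, be independent centered Gaussian vectors with covariances $R^\alpha$. For each $j$, the vector $x_j=(x^1_j,\dots,x^m_j)$ is standard normal. For each $j$ and each short $d$ add the variables
$$y_{j,d}=\langle d,x_j\rangle+\eta_{j,d},\qquad z_{j,d}=y_{j,d}+\langle d^*-d,x_j\rangle+\eta'_{j,d},$$
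where all $\eta,\eta'$ are independent standard normal noises.

Let $\mathcal E$ be the set of the resulting correlation matrices, so that (i) holds. Let $\mathcal L$ prescribe all zeros, of the matrix and of its inverse, that are common to the members of $\mathcal E$. The flags are the pairs $(y_{j,d},x^\alpha_j)$ with $d_\alpha\ne0$, the pairs $(z_{j,d},x^\alpha_j)$ with $d^*_\alpha\ne0$, and the pairs that carry the entries $h_{ij}$. They form a connected graph and satisfy (ii).

To prove (iii), take a member of $\mathcal G_{\mathcal L}$ with nonzero flags, and let the $x^\alpha_j$ have unit variances. The blocks with different $\alpha$ are still independent.

*The regressions.* In the graph of the inverse matrix, $z_{j,d}$ is adjacent at most to $y_{j,d}$ and to those $x^\alpha_j$ with $d^*_\alpha\ne d_\alpha$. The variable $y_{j,d}$ is adjacent at most to $z_{j,d}$ and to the coordinates of $x_j$. Integrating out $z_{j,d}$ creates edges only among its neighbours. Therefore, after rescaling $y_{j,d}$ and $z_{j,d}$,
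$$y_{j,d}=\langle f_{j,d},x_j\rangle+\eta_{j,d},\qquad z_{j,d}=c_{j,d}\,y_{j,d}+\langle g_{j,d},x_j\rangle+\eta'_{j,d}$$
with independent standard normal noises. By the prescribed zeros and the flags, Lemma 3 applies to the short vectors for each $j$. After changing the signs of some $x^\alpha_j$, one has $f_{j,d}=t_{j,d}\,d$ with $t_{j,d}\ne0$.

*The coefficients.* By symmetry let $d=(1,1,1,0,\dots,0)$, and omit the indices $j,d$. The vector of covariances of $z$ with $x_j$ is $ctd+g$. It has the support of $d^*$. It is orthogonal to the short vectors
$$(1,0,0,-1,0,1),\quad(1,-1,0,1,0,0),\quad(0,1,0,0,-1,1),\quad(0,1,1,0,1,0),$$
because the corresponding variables $y$ are uncorrelated with $z$ throughout $\mathcal E$. So it is a nonzero multiple of $d^*$. Since $g_1=0$, it equals $ctd^*$. Thus $c\ne0$ and $g=ct(d^*-d)$.

Now $\langle d^*,d\rangle=-1$ gives
$$\operatorname{Cov}(z,y)=c+\langle ctd^*,td\rangle=c(1-t^2).$$
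The entry of the inverse covariance matrix at $(y,x^2_j)$ is
$$-t+cg_2=t(c^2-1).$$
Both vanish on $\mathcal E$, where $t=c=1$, so both are prescribed to vanish. Hence $t,c\in\{\pm1\}$, and sign changes of $y$ and $z$ give $t=c=1$.

*The program.* Let $R^\alpha$ now be the covariance of the $\alpha$-th block. Conditions of the first form in (8) are prescribed zeros. So are those of the second form, since
$$\operatorname{Cov}(y_{i,d},y_{j,d'})=\sum_\alpha d_\alpha d'_\alpha R^\alpha_{ij},\qquad i\ne j.$$
No regression involves both $x^\alpha_i$ and $x^\alpha_j$. So the entry of the full inverse matrix at this pair is $((R^\alpha)^{-1})_{ij}$, and the conditions of the third form hold as well. The entries $h_{ij}$ are nonzero. By Lemma 8, changing the signs of all variables with suitable indices $j$ yields a member of $\mathcal E$. $\square$

The Gaussian substitute for Lemma 7 needs no bound.

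**Lemma 10.** *For distinct variables $a,u,v$ and new variables $p_\pm,q_\pm$, consider the constraints*
$$p_\pm\perp v\mid u,\qquad q_\pm\perp v\mid p_\pm,\qquad a\perp v\mid q_+,q_-,$$
*with matching signs. In a regular Gaussian solution, $\varrho_{uv}=0$ implies $\varrho_{av}=0$. Every regular Gaussian vector that contains $a,u,v$ and has $\varrho_{uv}\ne0$ extends to a regular solution.*

*Proof.* If $\varrho_{uv}=0$, then $p_\pm$, $q_\pm$ and $a$ are in turn uncorrelated with $v$.

For the second assertion, regard the variables as linearly independent unit vectors in a Euclidean space. Choose $\theta$ with $|\varrho_{av}|<\theta<1$. The Markov chain with successive correlations $\theta$ and $\varrho_{av}/\theta$ is regular. So there is a unit vector $b$ outside the span of the variables with $a\perp v\mid b$.

Take orthonormal vectors $o,o_+,o_-$ orthogonal to $b$ and to all variables, and put
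$$q_\pm=\epsilon b\pm o,\qquad p_\pm=\tfrac12u+\lambda_\pm o+\big(\tfrac34-\lambda_\pm^2\big)^{1/2}o_\pm ,$$
where $\epsilon>0$. The first and the last constraint hold. The middle one reads
$$\epsilon\langle b,v\rangle=\tfrac12\varrho_{uv}\big(\tfrac12\epsilon\langle b,u\rangle\pm\lambda_\pm\big).$$
It determines $\lambda_\pm$, and $\lambda_\pm^2<\frac34$ for small $\epsilon$. The enlarged family of variables is then linearly independent. $\square$

*Proof of Theorem 3.* (a) The case $\mathcal S=\emptyset$ is trivial. Otherwise apply Lemma 9 without parameters. The graph of flags is connected, so a sign change that preserves the signs of all flags acts trivially. By (ii) and (iii), $\mathcal E$ therefore consists of the members whose flags have the signs they have on $\mathcal E$. It equally consists of the members whose flags have the values they have on $\mathcal E$. The first description shows that $\mathcal E$ is open, and the second that it is closed.

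(b) Necessity is seen as in Theorem 2. For sufficiency, apply Lemma 9 to a presentation of $\mathcal S$. Add one unconstrained variable $g$. Any regular Gaussian vector can be extended so that $g$ is correlated with all its variables.

For each flag $(u,v)$ and each pair $a,b$ of the $n$ visible variables, apply Lemma 10 along the sequence of pairs
$$uv,\qquad gv,\qquad ga,\qquad ab,$$
omitting the second step if $a=v$. Every member of $\mathcal E$ extends to a solution of the enlarged model, so the margin contains $\mathcal S$.

Conversely, if a solution has a flag with zero correlation, then all visible correlations vanish and its marginal is the identity matrix. Otherwise its marginal is a sign change of a member of $\mathcal S$, by Lemma 9. In both cases the marginal belongs to $\mathcal S$. $\square$

## References

[1] J. Bochnak, M. Coste and M.-F. Roy (1998) *Real Algebraic Geometry.* Springer, Berlin.

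[2] T. Boege (2022) *The Gaussian Conditional Independence Inference Problem.* PhD thesis, Otto-von-Guericke-Universität Magdeburg.

[3] T. Boege, T. Kahle, A. Kretschmer and F. Röttger (2021) The geometry of Gaussian double Markovian distributions. arXiv:2107.00134.

[4] N.N. Chentsov (1982) *Statistical Decision Rules and Optimal Inference.* AMS, Providence.

[5] M. Drton and S. Sullivant (2007) Algebraic statistical models. *Statistica Sinica* **17** 1273–1297.

[6] M. Drton and H. Xiao (2010) Smoothness of Gaussian conditional independence models. *Contemporary Mathematics* **516** 155–177.

[7] S. Kochen and E.P. Specker (1967) The problem of hidden variables in quantum mechanics. *J. Math. Mech.* **17** 59–87.

[8] L. Kühne and G. Yashfe (2022) On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

[9] C.T. Li (2022) Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.

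[10] F. Matúš (1992) On equivalence of Markov properties over undirected graphs. *Journal of Applied Probability* **29** 745–749.

[11] F. Matúš (2012) On conditional independence and log-convexity. *Ann. Inst. Henri Poincaré Probab. Stat.* **48** 1137–1147.

[12] N.E. Mnëv (1988) The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: *Topology and Geometry: Rohlin Seminar.* Lecture Notes in Mathematics 1346, Springer, Berlin, 527–543.

[13] D. Mumford (1970) Varieties defined by quadratic equations. In: *Questions on Algebraic Varieties.* Cremonese, Rome, 29–100.

[14] J. Nash (1952) Real algebraic manifolds. *Annals of Mathematics* **56** 405–421.

[15] A. Parusiński and G. Rond (2020) Algebraic varieties are homeomorphic to varieties defined over number fields. *Comment. Math. Helv.* **95** 339–359.
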